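\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}
\usepackage{xcolor}
\usepackage{manyfoot}

\theoremstyle{thmstyleone}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\BKM}{\mathrm{BKM}}
\newcommand{\Pf}{\mathrm{P}_{f}}
\newcommand{\cv}{\rightsquigarrow}

\begin{document}

\title[Ordering of random state ensembles]{Entanglement ordering of Hilbert-Schmidt, Bures-Hall, and Bogoliubov-Kubo-Mori random state ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{We say that one random state ensemble converts into another if their spectra can be coupled so that the first is almost surely majorized by the second. Every pure-state entanglement monotone is then stochastically larger in the first ensemble. We prove that the Bures-Hall ensemble converts into the ensemble of any monotone metric with the same dimension and determinantal weight, provided the latter is normalizable. We also determine exactly when a Hilbert-Schmidt or Bures-Hall ensemble converts into a Hilbert-Schmidt, Bures-Hall, or Bogoliubov-Kubo-Mori (BKM) ensemble, for arbitrary dimensions and weights on the two sides. For Haar random states of sizes $m\times n$ and $m'\times n'$, with $2\leq m\leq n$ and $2\leq m'\leq n'$, the condition is $m\geq m'$ and $(m-1)(n-1)\geq(m'-1)(n'-1)$. As a consequence, at equal dimension and weight, the BKM ensemble has the smallest average entropy of the three ensembles in every dimension.}

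\keywords{Bogoliubov-Kubo-Mori metric; monotone metrics; random matrices; quantum entanglement; stochastic majorization; von Neumann entropy}

\maketitle

\section{Introduction and main results}\label{sec:main}
Random states serve as the reference for how much entanglement a quantum system typically holds. There are several natural ways to draw a state at random, one for each choice of metric and of dimensions. It is therefore basic to ask when one ensemble is more entangled than another, and whether the answer depends on how entanglement is measured.

We identify an ensemble of $m\times m$ density matrices, $m\geq2$, with the law of its spectrum on
\begin{equation}
\Delta_{m}=\left\{\lambda_{1}>\dots>\lambda_{m}>0:~\lambda_{1}+\dots+\lambda_{m}=1\right\}.
\end{equation}
Throughout, $\alpha>-1$ is real. The Hilbert-Schmidt ensemble $\HS(m,\alpha)$ has density proportional to
\begin{equation}\label{eq:HS}
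q(\lambda)=\prod_{1\leq i<j\leq m}\left(\lambda_{i}-\lambda_{j}\right)^{2}\prod_{i=1}^{m}\lambda_{i}^{\alpha}.
\end{equation}
For $\alpha=n-m$, it is the law of the Schmidt spectrum of a Haar random state in $\mathbb{C}^{m}\otimes\mathbb{C}^{n}$, $m\leq n$~\cite{Page93,ZS01}.

The Riemannian metrics that contract under quantum channels are called monotone metrics. By Petz's theorem~\cite{Petz96}, they correspond to the operator monotone functions $f>0$ on $(0,\infty)$ with $f(1)=1$ and $f(t)=tf(1/t)$. For such an $f$, let $\Pf(m,\alpha)$ be the ensemble with density proportional to
\begin{equation}\label{eq:Pf}
q(\lambda)=\prod_{1\leq i<j\leq m}\frac{\left(\lambda_{i}-\lambda_{j}\right)^{2}}{\lambda_{i}f(\lambda_{j}/\lambda_{i})}\prod_{i=1}^{m}\lambda_{i}^{\alpha},
\end{equation}
whenever this function is integrable. The value $\alpha=-1/2$ gives the volume measure of the metric. The choice $f(t)=(1+t)/2$ gives the Bures-Hall ensemble $\BH(m,\alpha)$, and $f(t)=(t-1)/\ln t$ gives the Bogoliubov-Kubo-Mori ensemble $\BKM(m,\alpha)$~\cite{Miller25,SW26}.

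These ensembles have mostly been compared through the average of the von Neumann entropy $S=-\sum_{i}\lambda_{i}\ln\lambda_{i}$. Exact averages are known for the HS ensemble~\cite{Page93,Foong94} and the BH ensemble~\cite{Kumar19,Wei20}. Miller~\cite{Miller25} found that the BKM average is the smallest of the three for large $m$. Sohail and Wei~\cite{SW26} raised the question of finite $m$. They derived the exact BKM average and concluded, by evaluating the three formulas, that the order persists. An inequality between the formulas for all $m$ and $\alpha$ is not derived there.

An average of one entropy says little about the other measures of entanglement, and we work with a stronger comparison. Pad spectra with zeros and set
\begin{equation}\label{eq:tau}
\tau_{k}(\lambda)=\sum_{j>k}\lambda_{j}.
\end{equation}
Then $\lambda$ is majorized by $\lambda'$, written $\lambda\prec\lambda'$, if $\tau_{k}(\lambda)\geq\tau_{k}(\lambda')$ for all $k$. By Nielsen's theorem~\cite{Nielsen99}, this holds exactly when a pure state with Schmidt spectrum $\lambda$ can be turned with certainty into one with spectrum $\lambda'$ by local operations and classical communication (LOCC). We say that an ensemble $\mu$ \emph{converts} into an ensemble $\nu$, and write
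\begin{equation}
\mu\cv\nu,
\end{equation}
if there are random spectra $\lambda\sim\mu$ and $\lambda'\sim\nu$ on one probability space with $\lambda\prec\lambda'$ almost surely. This is stochastic majorization in the sense of~\cite{NPS77}. It means that two parties who know their sample of $\mu$ can turn it into an exact sample of $\nu$ by LOCC, with a protocol that depends on the sample. The relation is transitive, since couplings can be glued along a common marginal.

Our first result singles out the Bures metric among all monotone metrics.
\begin{proposition}\label{main:f}
For every monotone metric $f$, every $m\geq2$, and every $\alpha>-1$ for which~(\ref{eq:Pf}) is integrable,
\begin{equation}
\BH(m,\alpha)\cv\Pf(m,\alpha).
\end{equation}
\end{proposition}
Proposition~\ref{main:f} is proved in Section~\ref{sec:P1}.

The main result compares ensembles whose dimensions, parameters, and metrics may all differ. Let $d$ be the degree of homogeneity of one pair factor of the density, so that $d=2$ in~(\ref{eq:HS}) and $d=1$ in~(\ref{eq:Pf}). Define the exponents
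\begin{equation}\label{eq:beta}
\beta_{k}=(m-k)\left(\alpha+1+\frac{d}{2}(m-k-1)\right),\qquad0\leq k\leq m,
\end{equation}
and $\beta_{k}=0$ for $k>m$. For the BKM ensemble, $\beta_{0}$ is the parameter $\beta$ of~\cite{SW26}. We say that $f$ has \emph{index zero} if $\ln f(t)/\ln t\to0$ as $t\to0$. The BKM metric has index zero, and so does every metric with $f(0)>0$, such as the Bures and Wigner-Yanase metrics. For these metrics~(\ref{eq:Pf}) is integrable for all $\alpha>-1$, see Lemma~\ref{l:tail}. Primed symbols always refer to the target ensemble $\nu$.

\begin{proposition}\label{main:c}
Let $m,m'\geq2$ and $\alpha,\alpha'>-1$. Let $\mu$ be $\HS(m,\alpha)$ or $\BH(m,\alpha)$. Let $\nu$ be $\HS(m',\alpha')$, or $\Pf(m',\alpha')$ with $f$ of index zero. The following are equivalent.
\begin{itemize}
\item[(i)] $\mu\cv\nu$.
\item[(ii)] $\EE_{\mu}[F]\geq\EE_{\nu}[F]$ for every continuous, symmetric, concave function $F$ of the padded spectrum.
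\item[(iii)] $\beta_{k}\geq\beta'_{k}$ for $k=1,\dots,m'-1$.
\end{itemize}
\end{proposition}
Proposition~\ref{main:c} is proved in Section~\ref{sec:P2}. The functions in (ii) are the continuous entanglement monotones of pure states~\cite{Vidal00}. The number $\beta_{k}$ is the power of $\varepsilon$ with which $\PP(\tau_{k}\leq\varepsilon)$ vanishes. So the order between two whole distributions is decided by how rarely they come close to states of low Schmidt rank.

For Haar random states, $\beta_{k}=(m-k)(n-k)$ is the complex codimension of the set of states of Schmidt rank at most $k$, and (iii) reduces to two inequalities.
\begin{corollary}\label{main:h}
Let $2\leq m\leq n$ and $2\leq m'\leq n'$. The Haar ensemble on $\mathbb{C}^{m}\otimes\mathbb{C}^{n}$ converts into the Haar ensemble on $\mathbb{C}^{m'}\otimes\mathbb{C}^{n'}$ if and only if
\begin{equation}\label{eq:haar}
m\geq m'\qquad\text{and}\qquad(m-1)(n-1)\geq(m'-1)(n'-1).
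\end{equation}
In particular, it does so whenever $mn=m'n'$ and $m\geq m'$.
\end{corollary}
The last statement says that the rise of the Page curve toward the balanced bipartition holds in distribution, for every entanglement monotone. The question of~\cite{SW26} is answered by the next corollary.

\begin{corollary}\label{main:s}
For all $m\geq2$ and $\alpha>-1$,
\begin{equation}\label{eq:chain}
\HS(m,\alpha)\cv\BH(m,\alpha)\cv\BKM(m,\alpha),
\end{equation}
and the average entropies of these three ensembles satisfy
\begin{equation}\label{eq:ES}
\EE_{\HS}[S]\geq\EE_{\BH}[S]>\EE_{\BKM}[S],
\end{equation}
with equality on the left only for $m=2$. Among all normalizable ensembles $\Pf(m,\alpha)$, the BH ensemble is the unique maximizer of the average entropy.
\end{corollary}
Both corollaries are proved in Section~\ref{sec:C}. A few special cases of the criterion are as follows. \\

$\blacktriangleright$ The $3\times3$ Haar ensemble converts into the $2\times5$ one, although the target Hilbert space is larger. It does not convert into the $2\times6$ one.

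$\blacktriangleright$ The $4\times4$ Haar ensemble converts into the $2\times n'$ one only for $n'\leq10$, although its average entropy, about $0.92$, exceeds $\ln2$.

$\blacktriangleright$ $\HS(m,\alpha)\cv\BKM(m,\alpha')$ if and only if $\alpha\geq\alpha'$.

$\blacktriangleright$ $\BH(m,\alpha)\cv\HS(m,\alpha')$ if and only if $\alpha\geq\alpha'+(m-2)/2$. \\

Conversion also has consequences for the mixed state $\rho=U\mathrm{diag}(\lambda)U^{\dagger}$, with $U$ an independent Haar unitary. Recall that $\lambda\prec\lambda'$ makes $\lambda$ a convex combination of permutations of $\lambda'$~\cite{MOA}. If $\mu\cv\nu$ and $m=m'$, every continuous convex function of $\rho$, such as the negativity across a cut, therefore has at least as large a mean under $\nu$ as under $\mu$. Likewise, every closed, convex, unitarily invariant set is at least as probable under $\mu$ as under $\nu$. By Proposition~\ref{main:f}, the Bures metric thus maximizes the probability of absolute separability among monotone metrics of finite volume. For two qubits, this probability was estimated numerically for several metrics by Slater~\cite{Slater19}.

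The exponents do not decide conversion when the source is a BKM ensemble. Indeed, $\BKM(m,\alpha)$ and $\BH(m,\alpha)$ have the same exponents, and by~(\ref{eq:ES}) the former does not convert into the latter. For a BKM source we prove a sufficient condition. It establishes the growth of the average entropy with $m$ and with $\alpha$ that was observed in~\cite{SW26}.
\begin{proposition}\label{main:b}
Let $\alpha,\alpha'>-1$, $m\geq m'\geq2$, and $m+\alpha\geq m'+\alpha'$. Then $\lambda\sim\BKM(m,\alpha)$ and $\lambda'\sim\BKM(m',\alpha')$ can be coupled so that almost surely
\begin{equation}\label{eq:ratio}
\frac{\lambda_{k+1}}{\lambda_{k}}\geq\frac{\lambda'_{k+1}}{\lambda'_{k}},\qquad k=1,\dots,m'-1.
\end{equation}
In particular, $\BKM(m,\alpha)\cv\BKM(m',\alpha')$.
\end{proposition}
Proposition~\ref{main:b} is proved in Section~\ref{sec:P3}. We leave open the exact condition for a BKM source, as well as the comparison of two general monotone metrics.

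Earlier work on LOCC conversion of random states concerns two independent samples of one ensemble~\cite{CFFG,JKM}. For Haar states, Jain, Kwan, and Michelen~\cite{JKM} proved Nielsen's conjecture that such samples are typically incomparable in large dimension. The closest classical result to ours is that of Marshall, Olkin, and Proschan~\cite{MOP67}. It gives stochastic majorization, through inequalities like~(\ref{eq:ratio}), for normalized samples of independent variables, where there is no level repulsion.

Our proofs follow Holley's idea of comparing two measures by coupling dynamics that preserve them~\cite{Holley74}. Coupled eigenvalue diffusions were used to order unnormalized eigenvalues one by one in~\cite{Sniady02,Matsuda26}, and a monotonicity of gaps related to~(\ref{eq:ratio}) appears for non-intersecting Brownian paths in~\cite{AH23}. To reach majorization at fixed trace, we drive the sums $\tau_{k}$ by the noise of the Wright-Fisher flow~\cite{BLG05,DL12}. The noise acting on $\tau_{k}$ then depends only on the value of $\tau_{k}$, and not on the dimension. This is what allows ensembles of different sizes to be compared.

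\section{Derivation of the conversion criteria}\label{sec:proof}
Section~\ref{sec:aux} contains four lemmas. The first three reduce conversion to an explicit inequality, and the fourth gives the tail estimates needed for the converse. The results of Section~\ref{sec:main} are then proved in Sections~\ref{sec:P1}--\ref{sec:P3}.

\subsection{Technical preliminaries}\label{sec:aux}
We begin with a comparison lemma for reversible diffusions. Its pathwise part is a variant of known comparison theorems for stochastic differential equations~\cite{IW,GM94}.

Let $1\leq N'\leq N$ and let $I$ be an open interval. Let $O\subset I^{N}$ and $O'\subset I^{N'}$ be open convex sets carrying smooth positive probability densities $p$ and $p'$. Let $\sigma_{1},\dots,\sigma_{N}$ be maps from $I$ to a real Hilbert space with
\begin{equation}\label{eq:holder}
\left\|\sigma_{k}(u)-\sigma_{k}(v)\right\|^{2}\leq|u-v|.
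\end{equation}
Suppose that the matrix $a_{kl}(x)=\langle\sigma_{k}(x_{k}),\sigma_{l}(x_{l})\rangle$ is smooth and positive definite on $O$, and that the same holds for the corresponding $N'\times N'$ matrix on $O'$. On $O$ define the drift and the energy
\begin{equation}\label{eq:drift}
b_{k}=\frac{1}{p}\sum_{l}\partial_{l}\left(a_{kl}p\right),\qquad\mathcal{E}(\varphi)=\int_{O}\sum_{k,l}a_{kl}\,\partial_{k}\varphi\,\partial_{l}\varphi\;p\dd x,
\end{equation}
and define $b'_{k}$ and $\mathcal{E}'$ on $O'$ in the same way.

\begin{lemma}\label{l:cmp}
Assume the following.
\begin{itemize}
\item[(a)] There are $\varphi_{j}\in C_{c}^{\infty}(O)$ with $0\leq\varphi_{j}\leq1$, $\varphi_{j}\to1$ pointwise, and $\mathcal{E}(\varphi_{j})\to0$. The same holds on $O'$.
\item[(b)] There are $x\in O$ and $x'\in O'$ with $x_{k}>x'_{k}$ for all $k\leq N'$.
\item[(c)] For each $k\leq N'$, one has $b_{k}(x)\geq b'_{k}(x')$ whenever $x_{l}\geq x'_{l}$ for all $l\leq N'$ and $x_{k}=x'_{k}$.
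\end{itemize}
Then there is a coupling of $X\sim p$ and $X'\sim p'$ with $X_{k}\geq X'_{k}$ for all $k\leq N'$ almost surely.
\end{lemma}

\begin{proof}
We first treat one diffusion. The equation
\begin{equation}\label{eq:sde}
\dd X=b(X)\dd t+\sqrt{2a(X)}\dd B
\end{equation}
has smooth coefficients, so it has a pathwise unique solution until it leaves every compact subset of $O$. Its generator $p^{-1}\sum_{k,l}\partial_{k}(pa_{kl}\partial_{l})$ is the weighted Laplacian for the metric $a^{-1}$ and the measure $p\dd x$. Its transition semigroup $P_{t}$ is therefore the symmetric semigroup on $L^{2}(p)$ associated with the closure of $\mathcal{E}$ on $C_{c}^{\infty}(O)$~\cite{Grigoryan06}.

By (a), the constant $1$ lies in the domain of this closure and has zero energy. Hence $P_{t}1=1$, and there is no explosion from almost every starting point. As $O$ is connected, only constants have zero energy, and the spectral theorem gives $P_{t}h\to\int hp\dd x$ in $L^{2}(p)$. So if $X(0)$ has a bounded density with respect to $p\dd x$, the law of $X(t)$ converges to $p\dd x$. The same statements hold on $O'$.

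We now couple the two diffusions. On $O\times O'$, take the drift $(b,b')$, and take as covariance twice the Gram matrix of the vectors
\begin{equation}
\sigma_{1}(x_{1}),\dots,\sigma_{N}(x_{N}),\,\sigma_{1}(x'_{1}),\dots,\sigma_{N'}(x'_{N'}).
\end{equation}
This matrix is continuous and positive semidefinite, so it has a continuous square root. An equation with continuous coefficients has a weak solution up to explosion~\cite[Theorem~IV.2.3]{IW}, which applies here because $O\times O'$ is diffeomorphic to a Euclidean space. We start the solution $(X,X')$ from the uniform law on a product of small balls around the points in (b), so that it is initially ordered. Each component solves its own equation~(\ref{eq:sde}) up to the joint explosion time. By pathwise uniqueness and the previous paragraph, that time is infinite.

Put $Z_{k}=X'_{k}-X_{k}$ for $k\leq N'$. By~(\ref{eq:holder}), $\dd\langle Z_{k}\rangle\leq2|Z_{k}|\dd t$. Thus $\int_{0}^{t}Z_{k}^{-1}\mathbf{1}_{\{Z_{k}>0\}}\dd\langle Z_{k}\rangle$ is finite, and the local time of $Z_{k}$ at zero vanishes~\cite[Lemma~IX.3.3]{RY}. Let $T$ be the exit time from a compact set $K\times K'\subset O\times O'$ containing the initial balls. Tanaka's formula gives
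\begin{equation}\label{eq:tanaka}
\EE\left[Z_{k}^{+}(t\wedge T)\right]=\EE\int_{0}^{t\wedge T}\mathbf{1}_{\{Z_{k}>0\}}\left(b'_{k}(X')-b_{k}(X)\right)\dd s.
\end{equation}

We claim that there is a constant $C$ such that, for $(x,x')\in K\times K'$ with $x'_{k}>x_{k}$,
\begin{equation}\label{eq:lip}
b'_{k}(x')-b_{k}(x)\leq C\eta,\qquad\eta=\sum_{l\leq N'}\left(x'_{l}-x_{l}\right)^{+}.
\end{equation}
Choose $\eta_{0}>0$ so that the closed $\eta_{0}$-neighborhood of $K$ lies in $O$. If $\eta>\eta_{0}$, the claim follows from the boundedness of the drifts. Otherwise let $\tilde{x}_{l}=\max(x_{l},x'_{l})$ for $l\leq N'$ and $\tilde{x}_{l}=x_{l}$ for $l>N'$. The segment from $x$ to $\tilde{x}$ has length at most $\eta$ and lies in that neighborhood. Since $\tilde{x}_{k}=x'_{k}$, condition (c) gives $b'_{k}(x')\leq b_{k}(\tilde{x})\leq b_{k}(x)+C\eta$.

Inserting~(\ref{eq:lip}) in~(\ref{eq:tanaka}), summing over $k$, and applying Gronwall's inequality shows that $Z_{k}^{+}(t\wedge T)=0$. Exhausting $O\times O'$ by compact sets, we find that $X(t)$ and $X'(t)$ are ordered for every $t$. Their joint laws are tight because the marginals converge. The order is a closed condition, so any limit point as $t\to\infty$ is the required coupling.
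\end{proof}

We now specialize to majorization. Let $m\geq m'\geq2$ and $1\leq k<m'$. We say that $\lambda\in\Delta_{m}$ and $\lambda'\in\Delta_{m'}$ \emph{touch at $k$} if $\lambda\prec\lambda'$ and $\tau_{k}(\lambda)=\tau_{k}(\lambda')$. Since $\lambda_{k}=\tau_{k-1}-\tau_{k}$, touching implies
\begin{equation}\label{eq:touch}
\lambda_{k}\geq\lambda'_{k}>\lambda'_{k+1}\geq\lambda_{k+1}.
\end{equation}
The next lemma asks nothing of the densities at the boundary except integrability. This matters because the volume measures, which have $\alpha=-1/2$, can be singular there.

\begin{lemma}\label{l:maj}
Let $m\geq m'\geq2$. Let $\mu$ have a density on $\Delta_{m}$ proportional to $q$, where $q$ is smooth and positive on the cone $\lambda_{1}>\dots>\lambda_{m}>0$ and homogeneous of degree $\beta_{0}-m$. Set
\begin{equation}\label{eq:bk}
b_{k}(\lambda)=\sum_{j>k}\left(1+\lambda_{j}\frac{\partial\ln q}{\partial\lambda_{j}}\right)-\beta_{0}\tau_{k}(\lambda).
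\end{equation}
Let $\nu$ be an ensemble of the same kind on $\Delta_{m'}$, with corresponding functions $b'_{k}$. If $b_{k}(\lambda)\geq b'_{k}(\lambda')$ whenever $\lambda$ and $\lambda'$ touch at $k$, then $\mu\cv\nu$.
\end{lemma}

\begin{proof}
Use $\tau_{1},\dots,\tau_{m-1}$ as linear coordinates on $\Delta_{m}$. For every $k$, take
\begin{equation}
\sigma_{k}(u)=\mathbf{1}_{[0,u]}-u\in L^{2}[0,1],\qquad0<u<1.
\end{equation}
Then~(\ref{eq:holder}) holds, and $a_{kl}=\tau_{\max(k,l)}-\tau_{k}\tau_{l}$ is smooth and positive definite. Moreover,
\begin{equation}
\sum_{l=1}^{m-1}\frac{\partial a_{kl}}{\partial\tau_{l}}=m-k-m\tau_{k},\qquad
\sum_{l=1}^{m-1}a_{kl}\frac{\partial}{\partial\tau_{l}}=\sum_{i=1}^{m}\left(\mathbf{1}_{\{i>k\}}-\tau_{k}\right)\lambda_{i}\frac{\partial}{\partial\lambda_{i}}.
\end{equation}
The second identity holds because its right side is tangent to $\Delta_{m}$ and sends $\tau_{l}$ to $a_{kl}$. By Euler's identity for $q$, the drift~(\ref{eq:drift}) is therefore~(\ref{eq:bk}).

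To obtain condition (a), we modify the densities. The ratios $t_{k}=\lambda_{k+1}/\lambda_{k}$ map $\Delta_{m}$ diffeomorphically onto $(0,1)^{m-1}$. Hence
\begin{equation}
V=\sum_{k=1}^{m-1}\left(\frac{1}{t_{k}}+\frac{1}{1-t_{k}}\right)
\end{equation}
has compact sublevel sets. For $\varepsilon>0$, let $\mu_{\varepsilon}$ have density proportional to $q\ee^{-\varepsilon V}$, and define $\nu_{\varepsilon}$ likewise. As $\lambda_{m}\geq V^{1-m}/m$, the gradient of $V$ is bounded by a polynomial in $V$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The energy of $\varphi_{j}=\phi(V/j)$ under $\mu_{\varepsilon}$ is at most a constant times
\begin{equation}
j^{-2}\int|\nabla V|^{2}\ee^{-\varepsilon V}q,
\end{equation}
which tends to zero. This gives (a).

Every $\lambda'\in\Delta_{m'}$ has $\tau_{k}(\lambda')<1-k/m'\leq1-k/m$ for $1\leq k<m'$. Taking $\lambda$ close to the uniform vector gives (b).

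The function $V$ is homogeneous of degree zero, and $\sum_{j>k}\lambda_{j}\partial t_{l}/\partial\lambda_{j}=t_{k}\delta_{kl}$. So the modification adds
\begin{equation}
\varepsilon\left(\frac{1}{t_{k}}-\frac{t_{k}}{(1-t_{k})^{2}}\right)
\end{equation}
to $b_{k}$. This is a decreasing function of $t_{k}$, and $t_{k}\leq t'_{k}$ for a touching pair by~(\ref{eq:touch}). Hence (c) holds, and Lemma~\ref{l:cmp} gives $\mu_{\varepsilon}\cv\nu_{\varepsilon}$.

As $\varepsilon\to0$, the modified densities converge in $L^{1}$ to the original ones. Any limit point of the couplings shows that $\mu\cv\nu$.
\end{proof}

We compute~(\ref{eq:bk}) for the densities~(\ref{eq:HS}) and~(\ref{eq:Pf}). A pair $i<j$ contributes $d$ if $i>k$ and contributes nothing if $j\leq k$. Hence
\begin{equation}\label{eq:bg}
b_{k}(\lambda)=\beta_{k}-\beta_{0}\tau_{k}(\lambda)-\sum_{i\leq k<j}g\!\left(\frac{\lambda_{j}}{\lambda_{i}}\right),
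\end{equation}
where $g$ is, respectively,
\begin{equation}\label{eq:g}
g_{\HS}(t)=\frac{2t}{1-t},\qquad g_{f}(t)=\frac{2t}{1-t}+\frac{t}{f(t)}\frac{\dd f}{\dd t}.
\end{equation}
In particular, $g_{\BH}(t)=g_{\HS}(t)+t/(1+t)$. The next lemma replaces the condition on pairs of spectra by a condition on one spectrum.

\begin{lemma}\label{l:H}
Let $m\geq m'\geq2$. Let $\mu$ be $\HS(m,\alpha)$ or $\BH(m,\alpha)$, and let $\nu$ be $\HS(m',\alpha')$ or any normalizable $\Pf(m',\alpha')$. Denote their functions~(\ref{eq:g}) by $g_{\mu}$ and $g_{\nu}$. If
\begin{equation}\label{eq:H}
H_{k}(\lambda)=\beta_{k}-\beta'_{k}-\left(\beta_{0}-\beta'_{0}\right)\tau_{k}(\lambda)+\sum_{i\leq k<j\leq m'}\left(g_{\nu}-g_{\mu}\right)\!\left(\frac{\lambda_{j}}{\lambda_{i}}\right)\geq0
\end{equation}
for all $\lambda\in\Delta_{m'}$ and $1\leq k<m'$, then $\mu\cv\nu$.
\end{lemma}

\begin{proof}
The function $g_{\mu}$ vanishes at zero and is increasing and convex on $[0,1)$. In the BH case, its second derivative is $4(1-t)^{-3}-2(1+t)^{-3}>0$. Consequently $g_{\mu}(y/x)$ is convex in each of $x$ and $y$ separately on $x>y\geq0$.

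Let $\lambda$ and $\lambda'$ touch at $k$, and pad $\lambda'$ to length $m$. Then
\begin{equation}
(\lambda_{1},\dots,\lambda_{k})\prec(\lambda'_{1},\dots,\lambda'_{k}),\qquad(\lambda_{k+1},\dots,\lambda_{m})\prec(\lambda'_{k+1},\dots,\lambda'_{m}),
\end{equation}
with equal sums in each relation. The sum of a convex function over the entries of a vector increases under majorization~\cite{MOA}. Applying this to the first block and then to the second gives
\begin{equation}
\sum_{i\leq k<j}g_{\mu}\!\left(\frac{\lambda_{j}}{\lambda_{i}}\right)\leq\sum_{i\leq k<j}g_{\mu}\!\left(\frac{\lambda_{j}}{\lambda'_{i}}\right)\leq\sum_{i\leq k<j}g_{\mu}\!\left(\frac{\lambda'_{j}}{\lambda'_{i}}\right).
\end{equation}
All ratios here lie in $[0,1)$ by~(\ref{eq:touch}), and the terms with $j>m'$ in the last sum vanish. By~(\ref{eq:bg}), $b_{k}(\lambda)-b'_{k}(\lambda')\geq H_{k}(\lambda')\geq0$, and Lemma~\ref{l:maj} applies.
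\end{proof}

The last lemma identifies the numbers $\beta_{k}$ as tail exponents.
\begin{lemma}\label{l:tail}
Let $1\leq k<m$. Under $\HS(m,\alpha)$ or $\BH(m,\alpha)$, there are constants $c,C>0$ such that, for all small $\varepsilon>0$,
\begin{equation}\label{eq:tail}
c\,\varepsilon^{\beta_{k}}\leq\PP(\tau_{k}\leq\varepsilon)\leq C\varepsilon^{\beta_{k}}.
\end{equation}
If $f$ has index zero, then $\Pf(m,\alpha)$ is normalizable, and under it $\PP(\tau_{k}\leq\varepsilon)=\mathcal{O}(\varepsilon^{\beta_{k}-\delta})$ for every $\delta>0$.
\end{lemma}

\begin{proof}
Write $\lambda=((1-\tau)\xi,\tau\zeta)$ with $\tau=\tau_{k}$, $\xi\in\Delta_{k}$, and $\zeta\in\Delta_{m-k}$, where $\Delta_{1}$ is a point. By homogeneity, the HS or BH measure is proportional to
\begin{equation}
\tau^{\beta_{k}-1}(1-\tau)^{\beta_{m-k}-1}\,q(\xi)\,q(\zeta)\,W\dd\tau\dd\xi\dd\zeta.
\end{equation}
Here $q(\xi)$ and $q(\zeta)$ are the integrable weights of the same ensemble in dimensions $k$ and $m-k$. The factor $W$ is the product of the pair factors with $i\leq k<j$, times the indicator of $\lambda_{k}>\lambda_{k+1}$. It is bounded above, and it is bounded away from zero on the set where $\xi_{k}\geq1/(2k)$ and $\tau\leq1/(8k)$. Integrating over $\tau\leq\varepsilon$ gives~(\ref{eq:tail}).

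If $f$ has index zero, then for every $\gamma>0$ there is $c>0$ with $f(t)\geq2ct^{\gamma}$ on $(0,1]$. Thus $\lambda_{i}f(\lambda_{j}/\lambda_{i})\geq c(\lambda_{i}+\lambda_{j})\lambda_{j}^{\gamma}$ for $i<j$. So~(\ref{eq:Pf}) is at most a constant times the weight of $\BH(m,\alpha-m\gamma)$. Both claims follow by taking $\gamma$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{main:f}}\label{sec:P1}
\begin{proof}
A positive operator monotone function on $(0,\infty)$ is smooth and concave~\cite{Bhatia}. For $0<t<1$, the symmetry of $f$ and its tangent line at $t$ give
\begin{equation}
\frac{f(t)}{t}=f\!\left(\frac{1}{t}\right)\leq f(t)+\left(\frac{1}{t}-t\right)\frac{\dd f}{\dd t}.
\end{equation}
This rearranges to
\begin{equation}\label{eq:fineq}
\frac{1}{f(t)}\frac{\dd f}{\dd t}\geq\frac{1}{1+t},
\end{equation}
so $g_{f}\geq g_{\BH}$ on $(0,1)$. The ensembles $\BH(m,\alpha)$ and $\Pf(m,\alpha)$ have the same numbers~(\ref{eq:beta}). Hence $H_{k}\geq0$, and Lemma~\ref{l:H} proves the proposition.
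\end{proof}

\subsection{Proof of Proposition~\ref{main:c}}\label{sec:P2}
\begin{proof}
A symmetric concave function decreases under majorization, so (i) implies (ii).

Assume (ii) and fix $1\leq k<m'$. The sum of the $k$ largest entries of a vector is convex, so $F=\min(\tau_{k},\varepsilon)$ is symmetric and concave. Its mean is $\varepsilon-\int_{0}^{\varepsilon}\PP(\tau_{k}\leq u)\dd u$. Therefore
\begin{equation}
\int_{0}^{\varepsilon}\PP_{\mu}(\tau_{k}\leq u)\dd u\leq\int_{0}^{\varepsilon}\PP_{\nu}(\tau_{k}\leq u)\dd u.
\end{equation}
By Lemma~\ref{l:tail}, the left side is at least a constant times $\varepsilon^{\beta_{k}+1}$. This also holds for $k\geq m$, where $\tau_{k}=0$ and $\beta_{k}=0$. The right side is $\mathcal{O}(\varepsilon^{\beta'_{k}+1-\delta})$ for every small $\delta>0$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives (iii).

Now assume (iii). Since $\beta_{m'-1}\geq\beta'_{m'-1}=\alpha'+1>0$, we have $m\geq m'$. By Proposition~\ref{main:f} and transitivity, we may assume that $\nu$ is an HS or BH ensemble. We verify~(\ref{eq:H}).

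Regard the right side of~(\ref{eq:beta}) as a polynomial in $k$, and let $D$ be the polynomial for $\mu$ minus the polynomial for $\nu$. Then $D(x)-(d-d')x^{2}/2$ is affine in $x$, and
\begin{equation}\label{eq:Dpos}
D(r)\geq0,\qquad r=1,\dots,m'.
\end{equation}
For $r<m'$ this is (iii), and $D(m')=\beta_{m'}\geq0$.

Fix $\lambda\in\Delta_{m'}$ and $1\leq k<m'$, and put
\begin{equation}
\tau=\tau_{k}(\lambda),\qquad s=1-\tau,\qquad x=\frac{k}{s},\qquad\Phi=\sum_{i\leq k<j\leq m'}\frac{\lambda_{j}}{\lambda_{i}+\lambda_{j}}.
\end{equation}
As $k/m'<s<1$, we have $k<x<m'$. By~(\ref{eq:g}),
\begin{equation}\label{eq:HD}
H_{k}=D(k)-\tau D(0)+(d-d')\Phi.
\end{equation}
Checking the monomials of degree $0$, $1$, and $2$ gives the identity
\begin{equation}\label{eq:Did}
D(k)-\tau D(0)=sD(x)-\frac{d-d'}{2}\,k(x-k).
\end{equation}
There are three cases. \\

$\blacktriangleright~d=d'$: The polynomial $D$ is affine, so it is nonnegative on $[1,m']$ by~(\ref{eq:Dpos}). Hence $H_{k}=sD(x)\geq0$. \\

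$\blacktriangleright~d=2,~d'=1$: Write $x=r+\theta$ with $r$ an integer and $0\leq\theta<1$, so that $k\leq r<m'$. By~(\ref{eq:Dpos}),
\begin{equation}\label{eq:c2a}
D(x)=(1-\theta)D(r)+\theta D(r+1)-\frac{\theta(1-\theta)}{2}\geq-\frac{\theta(1-\theta)}{2}.
\end{equation}
The terms of $\Phi$ are convex in $\lambda_{i}$, and the mean of $\lambda_{1},\dots,\lambda_{k}$ is $1/x$. Jensen's inequality gives
\begin{equation}
\Phi\geq k\sum_{j>k}\frac{u_{j}}{1+u_{j}},\qquad u_{j}=x\lambda_{j}.
\end{equation}
The numbers $u_{j}$ lie in $[0,1]$ and sum to $x-k$. The last sum is concave on this polytope, so it is smallest at a vertex. At a vertex, $r-k$ coordinates equal $1$, one equals $\theta$, and the rest vanish. Thus
\begin{equation}\label{eq:c2b}
\Phi\geq k\left(\frac{r-k}{2}+\frac{\theta}{1+\theta}\right).
\end{equation}
Inserting~(\ref{eq:Did}),~(\ref{eq:c2a}), and~(\ref{eq:c2b}) in~(\ref{eq:HD}), we obtain
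\begin{equation}
H_{k}\geq k\left(-\frac{\theta(1-\theta)}{2x}-\frac{\theta}{2}+\frac{\theta}{1+\theta}\right)=\frac{k\theta(1-\theta)}{2}\left(\frac{1}{1+\theta}-\frac{1}{r+\theta}\right)\geq0.
\end{equation}

$\blacktriangleright~d=1,~d'=2$: Write $D(y)=\ell(y)+(y-1)(m'-y)/2$. The function $\ell$ is affine and agrees with $D$ at $1$ and at $m'$. Hence $\ell(k)-\tau\ell(0)=s\ell(x)\geq0$, and
\begin{equation}\label{eq:c3a}
D(k)-\tau D(0)\geq\frac{(k-1)(m'-k)}{2}+\frac{m'\tau}{2}.
\end{equation}
Let $c=\tau/(m'-k)$ be the mean of $\lambda_{k+1},\dots,\lambda_{m'}$, so that $c\leq1/m'$. The terms of $\Phi$ are concave in $\lambda_{j}$, and Jensen's inequality gives
\begin{equation}
\Phi\leq(m'-k)\sum_{i\leq k}\frac{c}{\lambda_{i}+c}.
\end{equation}
The numbers $\lambda_{1},\dots,\lambda_{k}$ are at least $c$ and sum to $s$. The last sum is convex on this simplex, so it is largest at a vertex. At a vertex, $k-1$ coordinates equal $c$ and one equals $1-(m'-1)c$. Since $1-(m'-2)c\geq2/m'$,
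\begin{equation}\label{eq:c3b}
\Phi\leq\frac{(k-1)(m'-k)}{2}+\frac{\tau}{1-(m'-2)c}\leq\frac{(k-1)(m'-k)}{2}+\frac{m'\tau}{2}.
\end{equation}
Equations~(\ref{eq:HD}),~(\ref{eq:c3a}), and~(\ref{eq:c3b}) give $H_{k}\geq0$. \\

In each case Lemma~\ref{l:H} yields (i).
\end{proof}

\subsection{Proofs of Corollaries~\ref{main:h} and~\ref{main:s}}\label{sec:C}
\begin{proof}[Proof of Corollary~\ref{main:h}]
With $d=2$ and $\alpha=n-m$, one has $\beta_{k}=(m-k)(n-k)$ for $k\leq m$. Condition (iii) at $k=m'-1$ and at $k=1$ gives~(\ref{eq:haar}). Conversely,
\begin{equation}
(m-k)(n-k)-(m'-k)(n'-k)
\end{equation}
is affine in $k$. Under~(\ref{eq:haar}) it is nonnegative at $k=1$ and at $k=m'$, hence in between, and (iii) follows.

If $mn=m'n'$ and $m'\leq m\leq n$, then $m+n\leq m'+n'$, which gives~(\ref{eq:haar}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{main:s}]
The exponents~(\ref{eq:beta}) are nondecreasing in $d$. So the first conversion in~(\ref{eq:chain}) follows from Proposition~\ref{main:c}, and the second is a case of Proposition~\ref{main:f}.

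The entropy is symmetric and strictly concave, so $\lambda\prec\lambda'$ and $\lambda\neq\lambda'$ imply $S(\lambda)>S(\lambda')$. Thus $\mu\cv\nu$ gives $\EE_{\mu}[S]>\EE_{\nu}[S]$ unless $\mu=\nu$. It remains to see when the ensembles coincide.

The ratio of the HS and BH densities is proportional to $\prod_{i<j}(\lambda_{i}+\lambda_{j})$. It is constant for $m=2$, and it tends to zero as $\lambda_{1}\to1$ for $m\geq3$. The ratio of the $\Pf$ and BH densities is proportional to
\begin{equation}
\prod_{i<j}\frac{1+\lambda_{j}/\lambda_{i}}{2f(\lambda_{j}/\lambda_{i})}.
\end{equation}
Each factor is at least $1$ by~(\ref{eq:fineq}) and $f(1)=1$, and the product tends to $1$ at the uniform vector. It is therefore constant only if $f(t)=(1+t)/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{main:b}}\label{sec:P3}
For the BKM metric, the function $g_{f}$ is not convex near zero, so the argument of Lemma~\ref{l:H} is unavailable. We apply Lemma~\ref{l:cmp} to the unconstrained ensemble instead.

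\begin{proof}
Let $y_{1}>\dots>y_{m}$ have density
\begin{equation}\label{eq:py}
p\propto\prod_{i<j}\left(\ee^{y_{i}}-\ee^{y_{j}}\right)\left(y_{i}-y_{j}\right)\prod_{i=1}^{m}\exp\left((\alpha+1)y_{i}-\ee^{y_{i}}\right).
\end{equation}
Separating the trace by homogeneity, as in~\cite[Lemma~1]{SW26}, shows that $\lambda_{i}=\ee^{y_{i}}/\sum_{j}\ee^{y_{j}}$ has law $\BKM(m,\alpha)$. Differentiation gives
\begin{equation}
v_{i}:=\frac{\partial\ln p}{\partial y_{i}}=\alpha+m+1-i-\ee^{y_{i}}+\sum_{j>i}\kappa(y_{i}-y_{j})-\sum_{j<i}\kappa(y_{j}-y_{i}),
\end{equation}
where
\begin{equation}
\kappa(u)=\frac{1}{\ee^{u}-1}+\frac{1}{u}
\end{equation}
is positive, decreasing, and convex for $u>0$.

Use the coordinates $z_{1}=y_{1}$ and $z_{k}=y_{k}-y_{k-1}$ for $k\geq2$, on $O=\mathbb{R}\times(-\infty,0)^{m-1}$. Take the constant vectors $\sigma_{1}=e_{1}$ and $\sigma_{k}=e_{k}-e_{k-1}$, where $e_{1},\dots,e_{m}$ are orthonormal. The drifts~(\ref{eq:drift}) are then $b_{1}=v_{1}$ and $b_{k}=v_{k}-v_{k-1}$. Do the same for $(m',\alpha')$.

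Condition (b) of Lemma~\ref{l:cmp} is clear. For (a), take
\begin{equation}
\varphi_{j}=\phi\!\left(\frac{|z|}{j}\right)\prod_{k\geq2}\phi\!\left(\frac{1}{j|z_{k}|}\right),
\end{equation}
with $\phi$ as in the proof of Lemma~\ref{l:maj}. Then $|\nabla\varphi_{j}|^{2}\leq C(j^{-2}+\sum_{k\geq2}z_{k}^{-2}\mathbf{1}_{\{|z_{k}|\leq1/j\}})$. Each pair factor in~(\ref{eq:py}) is at most $\ee^{y_{i}}(y_{i}-y_{j})^{2}$, so $z_{k}^{-2}p$ is integrable for $k\geq2$. Dominated convergence gives (a).

For (c), suppose that $z_{l}\geq z'_{l}$ for all $l\leq m'$. Then
\begin{equation}\label{eq:yord}
y_{i}\geq y'_{i}\quad(i\leq m'),\qquad0<y_{i}-y_{j}\leq y'_{i}-y'_{j}\quad(i<j\leq m').
\end{equation}
If $z_{1}=z'_{1}$, then
\begin{equation}
b_{1}=\alpha+m-\ee^{y_{1}}+\sum_{j>1}\kappa(y_{1}-y_{j})\geq b'_{1},
\end{equation}
because $\alpha+m\geq\alpha'+m'$ and $\kappa$ is positive and decreasing. If $z_{k}=z'_{k}=-u$ for some $2\leq k\leq m'$, put $\kappa_{u}(w)=\kappa(w)-\kappa(w+u)$. This function is positive and decreasing in $w$, and
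\begin{equation}
b_{k}=-1-2\kappa(u)+\left(\ee^{u}-1\right)\ee^{y_{k}}+\sum_{j>k}\kappa_{u}(y_{k}-y_{j})+\sum_{j<k-1}\kappa_{u}(y_{j}-y_{k-1}).
\end{equation}
By~(\ref{eq:yord}), each term is at least the corresponding term of $b'_{k}$, and the extra terms with $j>m'$ are positive. So (c) holds.

Lemma~\ref{l:cmp} now gives a coupling with $z_{k}\geq z'_{k}$ for $k\leq m'$, which implies~(\ref{eq:ratio}). After padding, $\lambda'_{i}/\lambda_{i}$ is nonincreasing in $i$. The differences $\lambda'_{i}-\lambda_{i}$ therefore change sign at most once, from positive to negative, and they sum to zero. Their partial sums are nonnegative, so $\lambda\prec\lambda'$.
\end{proof}

\begin{appendices}
\section{Real and quaternionic random states}\label{app}
Corollary~\ref{main:h} also holds when both Haar states are real, or when both are quaternionic. With $d=1$ or $d=4$, respectively, the Schmidt spectrum of an $m\times n$ state has density proportional to~\cite{Forrester}
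\begin{equation}
\prod_{1\leq i<j\leq m}\left(\lambda_{i}-\lambda_{j}\right)^{d}\prod_{i=1}^{m}\lambda_{i}^{d(n-m+1)/2-1}.
\end{equation}
Formula~(\ref{eq:bg}) holds with
\begin{equation}
\beta_{k}=\frac{d}{2}(m-k)(n-k),\qquad g(t)=\frac{d\,t}{1-t}.
\end{equation}
This $g$ vanishes at zero and is increasing and convex, so the proof of Lemma~\ref{l:H} applies. The proof of~(\ref{eq:tail}) is unchanged. Only the case $d=d'$ of Section~\ref{sec:P2} is needed, and the common factor $d/2$ cancels from condition (iii). The criterion is again~(\ref{eq:haar}).
\end{appendices}

\end{document}
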